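# Privacy from Local Quantum Noise Can Be Guaranteed yet Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise makes deep quantum computations differentially private. Suppose that a fixed channel acts independently on each of $k$ sites between arbitrary computational layers. For classical noise and for qubit noise there are only two possibilities: either a bit can be stored perfectly, or every computation is $(\epsilon,\delta)$-private, for fixed $\delta>0$, after $2^{O(k)}$ layers.

We show that this dichotomy fails for general quantum noise and that no other growth rate can replace the exponential. For every function $f$ we construct a channel on thirteen qubits under which every computation eventually becomes private, while some need a depth of order at least $f(k)$. An explicit channel with algebraic entries needs at least doubly exponential depth, and for algebraic entries a finite depth is at most triply exponential. The explicit channel is degradable and has no zero-error classical capacity, yet it transmits quantum information with doubly exponentially small error at every rate below its quantum capacity. A related construction gives channels whose tensor powers have finite but arbitrarily fast growing local privacy parameters.

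## I. Introduction

Noise is the main obstacle to long quantum computations, but it also hides their input. A quantum algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private [1] if
$$\operatorname{Tr}M\mathcal A(\rho)\le e^\epsilon\operatorname{Tr}M\mathcal A(\sigma)+\delta$$
for all $0\le M\le\mathbb 1$ and all neighbouring states $\rho\sim\sigma$. It was observed in [1], [2] that noise alone can enforce this condition. The natural question is how many noisy layers it takes.

Hirche, Rouzé and Stilck França [3] approached this question through contraction coefficients. For local noise their model is
$$\mathcal A=\bigcirc_{i=1}^n\ \mathcal N^{\otimes k}\circ\mathcal C_i,\tag{I.1}$$
where the layers $\mathcal C_i$ are arbitrary channels. For local depolarizing noise and for non-unital qubit noise, their bounds give privacy after $2^{O(k)}$ layers. The second case builds on work of Fawzi, Müller-Hermes and Shayeghi [4], who proved that no non-unitary qubit noise allows a memory to last more than exponentially long; see also [5]. It is noted in [4] that larger sites require further assumptions, because the noise may have a decoherence-free subspace.

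The obvious assumption is that no number of uses of $\mathcal N$ can carry even one classical bit without error. This is exactly the condition under which every algorithm (I.1) eventually becomes private. Classically it also fixes the time scale, because error probabilities that never vanish are at most exponentially small [6].

We show that for quantum noise this condition gives no bound on the time scale. Our channels apply one of finitely many unitaries to thirteen qubits, announce which one was chosen, and discard one qubit. They have no exact codes, for a reason that becomes visible after reduction modulo 2. That obstruction says nothing about the size of real numbers, and the same channels have extremely good approximate codes.

Zero-error quantum communication is known to be irregular. It can be superactivated [7], [8], and exact quantum codes may first appear at arbitrarily large block lengths [9]. For classical-quantum channels, the rate at which the sphere-packing bound diverges need not be attained by zero-error list codes [10]. These results concern the existence of exact codes. We are not aware of an earlier example in which the optimal error is always positive but decays faster than exponentially. From [7], [8] we borrow the pairing of matrix spaces through maximally entangled states, and from [9] the idea of a cancellation that builds up over many uses.

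The paper is organized as follows.

- In Section II we give an arithmetic criterion for all tensor powers of a channel to be strictly contractive.
- In Section III we relate the depth required for privacy to contraction. When finite, it is at most exponential for qubit-input and entanglement-breaking noise, and at most triply exponential for noise with algebraic entries.
- In Section IV we construct our noise models and prove the main result, Theorem IV.5.
- In Section V we turn to local differential privacy, error exponents and quantum memories.

**Notations.** All systems are finite dimensional. We write $\mathbb M_d$ for the complex $d\times d$ matrices, $\mathfrak{sl}_d$ for the traceless ones, $e_{xy}=|x\rangle\langle y|$ and $\varphi=|\varphi\rangle\langle\varphi|$. The hockey-stick divergence is $E_\gamma(\rho\|\sigma)=\operatorname{Tr}(\rho-\gamma\sigma)^+$, so $E_1$ is the trace distance. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$.

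A channel $\mathcal M$ *transmits $m$ qubits with error $\xi$* if there are channels $\mathcal E,\mathcal D$ with $\frac12\|\mathcal D\circ\mathcal M\circ\mathcal E-\mathrm{id}_{2^m}\|_\diamond\le\xi$. Positive constants $c,C$ may change from line to line. They can depend on single-site data, but never on the number of sites.

## II. Contraction coefficients of tensor powers

The trace distance contraction coefficient of a channel is [11]
$$\eta_1(\mathcal M)=\max_{\varphi\perp\psi}E_1(\mathcal M(\varphi)\|\mathcal M(\psi)).$$
We study the gap
$$g_k(\mathcal N)=1-\eta_1(\mathcal N^{\otimes k}).$$
If $\mathcal M$ has Kraus operators $K_\alpha$, its operator system [12] is $S(\mathcal M)=\operatorname{span}\{K_\alpha^\dagger K_\beta\}$. We have $S(\mathcal N^{\otimes k})=S(\mathcal N)^{\otimes k}$ and
$$\operatorname{Tr}[\mathcal M(\varphi)\mathcal M(\psi)]=\sum_{\alpha,\beta}|\langle\varphi|K_\alpha^\dagger K_\beta|\psi\rangle|^2.\tag{II.1}$$
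The Fuchs–van de Graaf inequality gives, for any two states,
$$\operatorname{Tr}\rho\sigma\le F(\rho,\sigma)\le 2\big(1-E_1(\rho\|\sigma)\big).\tag{II.2}$$

We will sometimes change spanning sets. If finitely many matrices $G_i$ lie in the span of finitely many $T_j$, then each $k$-fold tensor product of the $G_i$ is a combination of such products of the $T_j$. The absolute values of its coefficients sum to at most $C^k$.

**Definition II.1.** Let $\mathbb F$ be a field. A subspace $S\subseteq\mathbb F^{d\times d}$ is *transitive* if for all non-zero $a,b\in\mathbb F^d$ there is $G\in S$ with $a^TGb\ne0$. It is *covering* if $G$ can always be chosen of rank one.

By (II.1), $g_k(\mathcal N)>0$ if and only if $S(\mathcal N)^{\otimes k}$ is transitive. Transitivity is not preserved by tensor products, but the presence of enough rank-one elements repairs this; compare [13].

**Lemma II.2.** Over an infinite field, the following spaces are covering:

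1. the full matrix space, the Hankel matrices, and the $2\times2$ matrices with equal diagonal entries;
2. the traceless $d\times d$ matrices, for $d\ge2$;
3. the space of all matrices whose upper left corner lies in a given covering space;
4. the tensor product of two covering spaces.

*Proof.* (1) The full space is clear. For $u(z)=(1,z,\dots,z^{d-1})^T$, the matrix $u(z)u(z)^T$ is Hankel. The polynomials $a^Tu(z)$ and $b^Tu(z)$ are non-zero, so some $z$ is a root of neither. The third space is the $2\times2$ Hankel space with its columns exchanged.

(2) Choose $u\notin\mathbb Fb$ with $a^Tu\ne0$. Then choose $w$ with $w^Tu=0$ and $w^Tb=1$, and take $uw^T$.

(3) If $a$ or $b$ has a non-zero coordinate outside the corner, a matrix unit outside the corner works. Otherwise use the given space.

(4) Let the spaces be $S,S'$ and view $a,b\in\mathbb F^d\otimes\mathbb F^{d'}$ as matrices. Apply the covering property of $S$ to a non-zero column of each. This gives $uw^T\in S$ such that $a'=(u^T\otimes\mathbb 1)a$ and $b'=(w^T\otimes\mathbb 1)b$ are non-zero. For a suitable rank-one $G'\in S'$ we get $a^T(uw^T\otimes G')b=a'^TG'b'\ne0$. ∎

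The main point of this section is that a space only needs to be covering modulo 2. Let $R\subseteq\mathbb R$ be a subring with $1\in R$ and $\frac12\notin R$. Then 2 lies in a maximal ideal of $R$, so there is a homomorphism from $R$ to an algebraically closed field $\mathbb F$ of characteristic 2.

We use the extension theorem for places [14, Theorem 5.21]: a homomorphism from a subring of a field $K$ to an algebraically closed field extends to a valuation ring of $K$. We thus obtain a ring $R\subseteq\mathcal O\subseteq\mathbb C$ and a homomorphism $\pi:\mathcal O\to\mathbb F$, where $z\in\mathcal O$ or $z^{-1}\in\mathcal O$ for every complex $z\ne0$. For a subspace $S\subseteq\mathbb M_d$, let $\pi(S)$ be the $\mathbb F$-span of the entrywise images of $S\cap\mathcal O^{d\times d}$.

**Lemma II.3.** If $\pi(S)$ is covering, then $S^{\otimes k}$ is transitive over $\mathbb C$ for every $k$.

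*Proof.* Let $a,b$ be non-zero complex vectors. Of any two non-zero numbers, one is an $\mathcal O$-multiple of the other. We can therefore rescale each vector so that its entries lie in $\mathcal O$ and one of them equals 1. Then $\pi(a)$ and $\pi(b)$ are non-zero.

By Lemma II.2, $\pi(S)^{\otimes k}$ is transitive. Hence there are $G_i\in S\cap\mathcal O^{d\times d}$ with
$$\pi\big(a^T(G_1\otimes\dots\otimes G_k)b\big)\ne0 .$$
The argument of $\pi$ is then a non-zero complex number. ∎

## III. The depth required for privacy

Fix $\epsilon\ge0$ and $0<\delta<\kappa\le1$, and let $\rho\sim\sigma$ if $E_1(\rho\|\sigma)\le\kappa$. The case $\kappa=1$ is local differential privacy. Privacy is equivalent to $E_{e^\epsilon}(\mathcal A(\rho)\|\mathcal A(\sigma))\le\delta$ for all neighbours [3].

**Definition III.1.** The *privacy depth* $n_{\mathcal N}(k)$ is the least $n\ge1$ such that every algorithm (I.1) with $n$ layers is $(\epsilon,\delta)$-differentially private. It is infinite if there is no such $n$.

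The gap determines this depth up to constants. The upper bound below is the contraction argument of [3].

**Lemma III.2.** If $g_k=g_k(\mathcal N)$ vanishes, then $n_{\mathcal N}(k)=\infty$. Otherwise
$$\frac{(\kappa-\delta)e^{-\epsilon}}{g_k}\le n_{\mathcal N}(k)\le\left\lceil\frac{\ln(\kappa/\delta)}{g_k}\right\rceil .$$

*Proof.* For neighbouring inputs, the outputs satisfy $E_{e^\epsilon}\le E_1\le\kappa(1-g_k)^n\le\kappa e^{-ng_k}$. This gives the upper bound.

Now let $\varphi_0\perp\varphi_1$ attain $\eta_1(\mathcal N^{\otimes k})$. Take $\mathcal C_1=\mathrm{id}$. Let each later layer optimally discriminate $\mathcal N^{\otimes k}(\varphi_0)$ from $\mathcal N^{\otimes k}(\varphi_1)$ and prepare the corresponding $\varphi_i$. Each round multiplies $\varphi_0-\varphi_1$ by $1-g_k$, so
$$E_1(\mathcal A(\varphi_0)\|\mathcal A(\varphi_1))=(1-g_k)^n\ge1-ng_k .$$
Hence there is a test with $\operatorname{Tr}M\mathcal A(\varphi_0)=1-\alpha$, $\operatorname{Tr}M\mathcal A(\varphi_1)=\beta$ and $\alpha+\beta\le ng_k$. For the neighbours $\rho=\kappa\varphi_0+(1-\kappa)\varphi_1$ and $\sigma=\varphi_1$, privacy then requires
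$$\delta\ge\kappa(1-\alpha)-e^\epsilon\beta\ge\kappa-e^\epsilon ng_k .$$
This proves the remaining claims. ∎

The next result explains the exponential bounds in the familiar cases.

**Proposition III.3.** If $S(\mathcal N)$ is covering over $\mathbb C$, then $g_k(\mathcal N)\ge c^k$. This applies whenever $\eta_1(\mathcal N)<1$ and $\mathcal N$ is entanglement breaking or has a qubit input.

*Proof.* By compactness there are finitely many $|u_j\rangle\langle w_j|\in S(\mathcal N)$ such that
$$\sum_j\langle u_j|\rho|u_j\rangle\langle w_j|\sigma|w_j\rangle\ge c\operatorname{Tr}\rho\operatorname{Tr}\sigma$$
for all pure states. By linearity this holds for all $\rho,\sigma\ge0$. Applying it to one site at a time gives
$$\sum_{j_1,\dots,j_k}\Big|\langle\varphi|\bigotimes_i|u_{j_i}\rangle\langle w_{j_i}|\,|\psi\rangle\Big|^2\ge c^k$$
for all unit vectors on $k$ sites. A change of spanning set, together with (II.1) and (II.2), proves the first claim.

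If $\eta_1(\mathcal N)<1$, then $S(\mathcal N)$ is transitive. An entanglement-breaking channel has rank-one Kraus operators, so $S(\mathcal N)$ is spanned by rank-one matrices and is covering.

For a qubit input, the annihilator of $S(\mathcal N)$ contains no rank-one matrix. Every plane in $\mathbb M_2$ contains one, so the annihilator has dimension at most one. Thus $S(\mathcal N)$ equals $\mathbb M_2$ or $G\,\mathfrak{sl}_2$ with $G$ invertible, and both are covering. ∎

For channels with algebraic entries, a much weaker bound always holds.

**Proposition III.4.** If $\mathcal N$ has Kraus operators with algebraic entries, then $g_k(\mathcal N)\ge2^{-2^{2^{Ck}}}$ for every $k$ with $g_k(\mathcal N)>0$.

*Proof.* We use the following consequence of [15]. Consider integer polynomials of bounded degree in $N\ge2$ variables, with coefficients of absolute value at most $H\ge2$. If one of them has a positive minimum on a compact connected component of the real zero set of boundedly many others, then this minimum is at least $H^{-2^{O(N)}}$.

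Let $\zeta$ be a real algebraic integer such that $\mathbb Q(\zeta)$ contains the real and imaginary parts of all Kraus entries. Consider (II.1) for $\mathcal M=\mathcal N^{\otimes k}$. Multiply it by $q^k$ for a suitable integer $q$, and reduce modulo the minimal polynomial of $\zeta$. The result is an integer polynomial of bounded degree in $\zeta$ and the real coordinates of $\varphi,\psi$, with $H\le C^k$ and $N\le C^k$.

The product of the two unit spheres with $\{\zeta\}$ is a compact connected component of the zero set of three integer polynomials. If $g_k>0$, the minimum on it is positive. The cited bound and (II.2) conclude the proof. ∎

## IV. Noise models with a slow onset of privacy

By Proposition III.3, we need a space that is covering modulo 2 but not over $\mathbb C$. We obtain it by adding even multiples of suitable matrices to a covering space.

### A. Embedding a matrix product operator

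Call four real $3\times3$ matrices $A=(A_{\mu\nu})_{\mu,\nu\in\{0,1\}}$ *admissible* if the ring $R$ generated by 1 and their entries does not contain $\frac12$. For $r\ge2$ define
$$H_r=\sum_{\mu_1,\dots,\mu_r}A_{\mu_1\mu_2}\otimes A_{\mu_2\mu_3}\otimes\dots\otimes A_{\mu_r\mu_1},\qquad
\Delta_r=\min_{\|v\|=1}\|(\mathbb 1+4^rH_r)v\| .$$

On $\mathbb C^9$, with indices $0,\dots,8$, consider the Hankel basis
$$B_s=\sum_{x+y=s}e_{xy},\qquad b_s=\operatorname{Tr}B_s^TB_s\le9,\qquad 0\le s\le16 .$$
Among the 36 matrices $e_{xy}-e_{yx}$ with $x<y$, choose 34 distinct ones and label them $J_{s\mu}$, with $0\le s\le16$ and $\mu\in\{0,1\}$. For $0\le s,t\le16$ and a $3\times3$ matrix unit $Y$, set
$$T_{s,t,Y}=B_s\otimes B_t\otimes Y+2b_s\sum_{\mu,\nu}J_{s\mu}\otimes J_{t\nu}\otimes YA_{\mu\nu}.\tag{IV.1}$$
Let $\mathcal T\subseteq\mathbb M_{243}$ be the span of these matrices.

**Lemma IV.1.** Let $A$ be admissible.

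1. The spaces $\pi(\mathcal T)$ and $\pi(\mathcal T^\dagger)$ contain a common covering space.
2. For every $r\ge2$ there is a unit vector $|a\rangle\in(\mathbb C^{243})^{\otimes r}$ such that $|\langle a|T_1\otimes\dots\otimes T_r|a\rangle|\le\Delta_r$ for all matrices $T_i$ of the form (IV.1).

*Proof.* The entries of (IV.1) lie in $R$, and $\pi$ kills the second term. So $\pi(\mathcal T)$ contains the tensor product of two Hankel spaces and a full matrix space. This space is covering and closed under transposition. Since the matrices (IV.1) are real, it also lies in $\pi(\mathcal T^\dagger)$.

For the second claim, arrange the sites on a cycle. Each consists of three registers $\mathbb C^9\otimes\mathbb C^9\otimes\mathbb C^3$. Put $|\Omega\rangle=\frac13\sum_x|xx\rangle$ on the second register of site $i$ and the first register of site $i+1$. Put a minimizer $|v\rangle$ for $\Delta_r$ on the third registers. This defines $|a\rangle$.

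We have $\langle\Omega|G\otimes G'|\Omega\rangle=\frac19\operatorname{Tr}G^TG'$, and
$$\operatorname{Tr}B_t^TB_s=b_s\delta_{ts},\qquad\operatorname{Tr}B_t^TJ_{s\mu}=0,\qquad\operatorname{Tr}J_{t\nu}^TJ_{s\mu}=2\delta_{ts}\delta_{\nu\mu}.$$
Expand the tensor product of the matrices $T_{s_i,t_i,Y_i}$. A term vanishes whenever two adjacent sites use different summands of (IV.1). Only the two uniform choices remain, and they give
$$\langle a|\bigotimes_iT_{s_i,t_i,Y_i}|a\rangle=\Big(\prod_i\frac{b_{s_i}}9\,\delta_{t_i,s_{i+1}}\Big)\langle v|\Big(\bigotimes_iY_i\Big)(\mathbb 1+4^rH_r)|v\rangle .$$
The prefactor and the norms $\|Y_i\|$ are at most one, which proves the claim. ∎

### B. Almost singular matrix product operators

It remains to make $\Delta_r$ small. Label the basis of $\mathbb C^3$ by $0,1,\#$. Our first choice is a binary counter.

**Lemma IV.2.** For
$$A_{00}=e_{00}+e_{11},\qquad A_{10}=e_{01},\qquad A_{11}=e_{10},\qquad A_{01}=-e_{\#\#},$$
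the tensor $A$ is admissible and $\Delta_r\le4^{-r(2^{r-1}-1)}$.

*Proof.* Here $R=\mathbb Z$. Let $N=2^{r-1}$. For $0\le j<N$, write $|\#,j\rangle$ for the symbol $\#$ followed by the binary digits of $j$, least significant first.

On this vector the first site forces $\mu_1=0$ and $\mu_2=1$, and contributes a minus sign. On the other sites, $A_{\mu\nu}$ subtracts the incoming borrow $\mu$ and passes on the borrow $\nu$. The condition $\mu_1=0$ forbids a borrow from the last digit. Hence
$$H_r|\#,j\rangle=-|\#,j-1\rangle\quad(j\ge1),\qquad H_r|\#,0\rangle=0 .$$
For $|v\rangle=\sum_j4^{-rj}|\#,j\rangle$ the sum telescopes:
$$(\mathbb 1+4^rH_r)|v\rangle=4^{-r(N-1)}|\#,N-1\rangle .$$
Since $\|v\|\ge1$, the claim follows. ∎

Two transcendental entries give arbitrary rates. The argument is modelled on Khintchine's construction of singular vectors [16].

**Lemma IV.3.** For every $h:\mathbb N\to(0,1]$ there are an admissible $A$ and integers $2\le r_1<r_2<\dots$ with $\Delta_{r_j}\le h(r_{j+1})$ for all $j$.

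*Proof.* For $\theta\in\mathbb R^2$ let $A_{\mu\nu}=\sum_x(W_x)_{\mu\nu}\,e_{xx}$, where
$$W_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad W_1=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad W_\#=-\begin{pmatrix}\theta_1&\theta_2\\\theta_1&\theta_2\end{pmatrix}.$$
This is admissible if $\theta_1,\theta_2$ are algebraically independent. The operator $H_r$ is diagonal, with entries $\operatorname{Tr}W_{x_1}\cdots W_{x_r}$.

By the subtractive Euclidean algorithm, every coprime pair $m\ne(1,1)$ of positive integers equals $W_{x_2}\cdots W_{x_r}(1,1)^T$ for some binary word. Denote the corresponding $r$ by $r(m)$. Only finitely many pairs have $r(m)$ below any given bound. Taking $x_1=\#$ shows that
$$\Delta_{r(m)}\le|\ell_m(\theta)|,\qquad\ell_m(\theta)=1-4^{r(m)}\,m\cdot\theta .$$
The lines $L_m=\{\ell_m=0\}$ are distinct and avoid the origin.

Enumerate the non-zero integer polynomials in two variables as $P_1,P_2,\dots$. We construct pairs $m^{(j)}$ and open discs $D_j\subset\{\theta_1>0>\theta_2\}$ such that $D_j$ meets $L_j:=L_{m^{(j)}}$. Put $r_j=r(m^{(j)})$. Start with $m^{(1)}=(2,1)$ and any such disc.

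Given $m^{(j)}$ and $D_j$, take distinct points $p,q\in L_j\cap D_j$. They lie on different rays through the origin, so we may assume $0<-p_2/p_1<-q_2/q_1$. Fix a non-degenerate closed interval strictly between these two numbers. Infinitely many coprime pairs $m$ have $m_1/m_2$ in this interval.

For these pairs $m\cdot q<0$, while $m\cdot p$ is bounded below by a positive constant. Hence $\ell_m(p)<0<\ell_m(q)$ for all but finitely many of them. Moreover, $P_j$ vanishes identically on only finitely many lines. We can therefore choose $m^{(j+1)}$ such that

- $r_{j+1}>r_j$,
- $L_{j+1}$ meets $L_j$ at a point $z\in D_j$, and
- $P_j$ has only finitely many zeros on $L_{j+1}$.

Since $\ell_{m^{(j)}}(z)=0$, there is a disc $D_{j+1}$, centred on $L_{j+1}$ near $z$, whose closure lies in $D_j$ and on which
$$P_j\ne0,\qquad|\ell_{m^{(j)}}|\le h(r_{j+1}).$$
The discs have a common point $\theta$. Its coordinates are algebraically independent, and it satisfies all the required bounds. ∎

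Let $f:\mathbb N\to[1,\infty)$ be non-decreasing. The two lemmas give an admissible $A$ such that, for every constant $C\ge1$,
$$\min_{2\le l\le r}C^l\sqrt{\Delta_l}\le\frac1{f(r)}\qquad\text{for all sufficiently large }r.\tag{IV.2}$$
For $f(r)=2^{2^r}$, use Lemma IV.2 and $l=r$. In general, use Lemma IV.3 with $h(r)=r^{-r}f(r)^{-2}$, and take $l=r_j$ when $r_j\le r<r_{j+1}$. Then
$$C^l\sqrt{\Delta_l}\le\frac{(C/\sqrt{r_{j+1}})^{\,r_{j+1}}}{f(r_{j+1})},$$
which is at most $1/f(r)$ once $r_{j+1}\ge C^2$.

### C. The noise channel

We enlarge $\mathcal T$ to an operator system in three steps. Let
$$S_0=\left\{\begin{pmatrix}G&T\\T'^\dagger&G\end{pmatrix}:G\in\mathbb M_{243},\ T,T'\in\mathcal T\right\}\subseteq\mathbb M_{486}.$$
Let $S_1\subseteq\mathbb M_{1024}$ consist of all matrices whose upper left $486\times486$ corner lies in $S_0$. Finally, on $10+2+1$ qubits, let
$$S=\mathbb C\mathbb 1+S_1\otimes\mathfrak{sl}_4\otimes\mathfrak{sl}_2 .$$
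The equal diagonal blocks in $S_0$ will let us protect one qubit. The traceless factors will let us reach capacity.

**Lemma IV.4.** There are finitely many unitaries $V_j$, $j\in\mathcal J$, on thirteen qubits such that the channel
$$\mathcal N(\rho)=\frac1{|\mathcal J|}\sum_j|j\rangle\langle j|\otimes\operatorname{Tr}_{13}V_j\rho V_j^\dagger,\tag{IV.3}$$
where $\operatorname{Tr}_{13}$ discards the last qubit, satisfies $S(\mathcal N)=S$. It is degradable and has quantum capacity 11. If $A$ has integer entries, the $V_j$ can be chosen with algebraic entries.

*Proof.* We first show that $S_1$ is spanned by a finite set $\mathcal U$ of reflections, that is, Hermitian unitaries. The following reflections lie in $S_1$:
$$\mathbb 1_{486}\oplus(\pm V),\qquad\begin{pmatrix}0&W^\dagger\\W&\mathbb 1-WW^\dagger\end{pmatrix},\qquad\begin{pmatrix}G&\sqrt{\mathbb 1-G^2}\\\sqrt{\mathbb 1-G^2}&-G\end{pmatrix}\oplus\mathbb 1_{52}.$$
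Here $V$ is a reflection on $\mathbb C^{538}$, $W:\mathbb C^{486}\to\mathbb C^{538}$ is an isometry, and $G\in S_0$ is a Hermitian contraction. Differences within the first family span the lower right block. The second family, used with $W$ and $iW$, then gives both off-diagonal blocks. The third gives the corner.

Let $X_1,Z_1,X_2,Z_2$ be the Pauli operators on $\mathbb C^4$, and $X,Z$ those on $\mathbb C^2$. For $U\in\mathcal U$ consider the two pairs
$$\{U\otimes Z_1\otimes X,\ \ U\otimes Z_2\otimes Z\},\qquad\{U\otimes X_2\otimes X,\ \ U\otimes X_1\otimes Z\}.$$
Each pair consists of anticommuting reflections and generates a unital algebra isomorphic to $\mathbb M_2$. The two algebras commute. Both lie in $S$, because $U^2=\mathbb 1\in S_1$.

Conjugate these pairs by all products of a Clifford unitary on $\mathbb C^4$ and one on $\mathbb C^2$. This yields a finite family of algebras $\mathcal B_j\subseteq S$, matched in commuting pairs $(j,j')$. The conjugates of $U\otimes Z_1\otimes X$ span $U\otimes\mathfrak{sl}_4\otimes\mathfrak{sl}_2$, so $\sum_j\mathcal B_j=S$.

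For each pair, choose $V_j$ carrying $\mathcal B_j$ to the operators on qubit 13 and $\mathcal B_{j'}$ to those on qubit 12. Let $V_{j'}$ be $V_j$ followed by the swap of these two qubits. The Kraus operators of (IV.3) are $|\mathcal J|^{-1/2}|j\rangle\otimes\langle x|_{13}V_j$, so $S(\mathcal N)=\sum_j\mathcal B_j=S$. For integer $A$, every step can be carried out over the algebraic numbers.

The complementary channel outputs $j$ and qubit 13 of $V_j\rho V_j^\dagger$. The receiver simulates it by keeping qubit 12 and replacing $j$ by $j'$. So $\mathcal N$ is degradable, and its quantum capacity equals its maximal coherent information [17].

Let $s_j$ be the entropy, in bits, of the discarded qubit given $j$. By subadditivity, the twelve retained qubits have entropy at most $11+s_{j'}$. The coherent information is therefore at most the average of $11+s_{j'}-s_j$, which is 11. The maximally mixed input attains this value. ∎

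### D. Main result

**Theorem IV.5.** Let $f:\mathbb N\to[1,\infty)$ be non-decreasing. There are a degradable channel $\mathcal N$ of the form (IV.3), with quantum capacity 11, and an integer $r_0$ such that:

1. $\eta_1(\mathcal N^{\otimes k})<1$ for every $k$;
2. for all $k\ge r\ge r_0$, the channel $\mathcal N^{\otimes k}$ transmits $11(k-r)+1$ qubits with error $1/f(r)$.

For $f(r)=2^{2^r}$ one can take the channel built from Lemma IV.2, which has algebraic entries.

*Proof.* Choose $A$ satisfying (IV.2), and let $\mathcal N$ be given by Lemma IV.4.

*No exact codes.* Let $\overline{\mathcal T}$ be the covering space from Lemma IV.1. Then $\pi(S_0)$ contains $\operatorname{span}\{\mathbb 1,e_{01},e_{10}\}\otimes\overline{\mathcal T}$. By Lemma II.2, the spaces $\pi(S_0)$, $\pi(S_1)$ and
$$\pi(S)\supseteq\pi(S_1)\otimes\pi(\mathfrak{sl}_4)\otimes\pi(\mathfrak{sl}_2)$$
are covering in turn. Lemma II.3 gives the first claim.

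*One very reliable qubit.* In each of $l\ge2$ sites, use the corner $\mathbb C^2\otimes\mathbb C^{243}\subset\mathbb C^{1024}$ and fix the last three qubits to $|000\rangle$. Every element of $S$ compresses to an element of $S_0$ on this subspace. With $|a\rangle$ from Lemma IV.1, define
$$|\phi_i\rangle=|i\rangle^{\otimes l}\otimes|a\rangle,\qquad i=0,1 .$$
Let $\Gamma$ be a tensor product of $l$ single-site operators $K_\alpha^\dagger K_\beta$. Write $G_m$ and $T_m$ for the diagonal and upper right blocks of their compressions. Then
$$\langle\phi_0|\Gamma|\phi_0\rangle=\langle a|\bigotimes_mG_m|a\rangle=\langle\phi_1|\Gamma|\phi_1\rangle,$$
$$|\langle\phi_0|\Gamma|\phi_1\rangle|=\Big|\langle a|\bigotimes_mT_m|a\rangle\Big|\le C^l\Delta_l .$$
The inequality follows from Lemma IV.1 by a change of spanning set.

These numbers are the matrix entries of the complementary outputs $\omega_{ii'}=(\mathcal N^c)^{\otimes l}(|\phi_i\rangle\langle\phi_{i'}|)$, each of which has at most $C^l$ entries. Hence $\omega_{00}=\omega_{11}$ and $\|\omega_{10}\|_1\le C^l\Delta_l$. By Lemma A.1, $\mathcal N^{\otimes l}$ transmits one qubit with error $C^l\sqrt{\Delta_l}$. Unused sites can be ignored, so (IV.2) shows that $\mathcal N^{\otimes r}$ transmits one qubit with error $1/f(r)$ for all large $r$.

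*Reaching capacity.* We use this qubit as a catalyst, in the manner of [18]. Suppose a noiseless qubit is available alongside one use of $\mathcal N$. Maximally entangle it with the thirteenth input qubit, and place an arbitrary state on the other twelve.

Every element of $S_1\otimes\mathfrak{sl}_4\otimes\mathfrak{sl}_2$ compresses to zero on this code, because its last factor is traceless. Thus every element of $S(\mathcal N\otimes\mathrm{id}_2)$ compresses to a scalar. This is the Knill–Laflamme condition [19], so $\mathcal N\otimes\mathrm{id}_2$ transmits twelve qubits exactly.

One of these twelve can serve as the noiseless qubit for another use of $\mathcal N$. By induction, $\mathcal N^{\otimes(k-r)}\otimes\mathrm{id}_2$ transmits $11(k-r)+1$ qubits exactly. Replacing $\mathrm{id}_2$ by its simulation on the remaining $r$ sites costs an error of at most $1/f(r)$. ∎

**Corollary IV.6.** For the channel of Theorem IV.5, the privacy depth is finite for every $k$, and
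$$n_{\mathcal N}(k)\ge\tfrac12(\kappa-\delta)e^{-\epsilon}f(k)\qquad(k\ge r_0).$$
For the explicit channel it is at least doubly and at most triply exponential in $k$.

*Proof.* Take $r=k$ and encode two orthogonal states. Their outputs have trace distance at least $1-2/f(k)$, so $0<g_k\le2/f(k)$. Now apply Lemma III.2 and Proposition III.4. ∎

The unequal input and output dimensions in (IV.3) play no role. One can enlarge the input by precomposing with a channel that maps onto the original input space and acts as the identity on it. The old and new channels simulate each other, so the gaps and the codes are unchanged.

## V. Extensions

### A. Local quantum differential privacy

Let $\epsilon_k(\mathcal M)$ be the least $\epsilon$ such that $\mathcal M^{\otimes k}(\rho)\le e^\epsilon\mathcal M^{\otimes k}(\sigma)$ for all states, including entangled ones. On product inputs $k\epsilon_1$ suffices [3]. For entangled inputs there are composition bounds in a high-privacy regime [20].

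It is also known that a product of two channels with full-rank outputs can have a singular output [21], which makes the privacy parameter infinite. Excluding this in every tensor power still leaves no bound on the growth of $\epsilon_k$.

**Theorem V.1.** For every non-decreasing $f:\mathbb N\to[1,\infty)$ there is a channel $\mathcal M$ on $\mathbb C^{243}$ with $\epsilon_k(\mathcal M)<\infty$ for all $k$ and $\epsilon_k(\mathcal M)\ge\ln f(k)$ for all large $k$. For $f(k)=2^{2^k}$ it can be chosen with algebraic entries.

*Proof.* Choose $A$ satisfying (IV.2), and let $T_\alpha$ run over the matrices (IV.1). By Lemmas IV.1 and II.3, every $\mathcal T^{\otimes k}$ is transitive. In particular $G=\sum_\alpha T_\alpha^\dagger T_\alpha$ is invertible. Let $\mathcal M$ have Kraus operators $T_\alpha G^{-1/2}$.

Transitivity gives $\langle\varphi|\mathcal M^{\otimes k}(\psi)|\varphi\rangle>0$ for all unit vectors. By compactness, all outputs are bounded below by a common positive multiple of the identity. Hence $\epsilon_k<\infty$.

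On $l$ sites, take $|a\rangle$ from Lemma IV.1 and the unit vector $|\psi\rangle\propto(G^{1/2})^{\otimes l}|a\rangle$. Then
$$\langle a|\mathcal M^{\otimes l}(\psi)|a\rangle\le C^l\Delta_l^2 .$$
For the maximally mixed input the same probability is at least $c^l$, because $\mathcal M(\mathbb 1)>0$. Thus $e^{\epsilon_l}\ge(C^l\sqrt{\Delta_l})^{-4}$. Since $\epsilon_k$ is non-decreasing in $k$, (IV.2) concludes the proof. ∎

### B. Error exponents and quantum memories

Theorem IV.5 also has consequences that do not refer to privacy.

**Corollary V.2.** The explicit channel $\mathcal N$ of Theorem IV.5 has the following properties.

1. Its zero-error classical capacity vanishes. Nevertheless, at every fixed rate below its quantum capacity, $k$ uses transmit quantum information with error $2^{-2^{\Omega(k)}}$.
2. Let $0<\xi\le\frac12$. Any $n$-step computation on $m$ qubits can be implemented in the model (I.1), followed by ideal decoding, with error $\xi$ on
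$$k=\frac m{11}+\log_2\log_2\frac n\xi+O(1)$$
sites.

*Proof.* The first part of the theorem excludes perfectly distinguishable outputs. For a rate $\varrho<11$, apply its second part with $r=\lfloor(1-\varrho/11)k\rfloor$.

For the second claim, let each layer decode, apply one step of the computation and encode again. The errors add up to at most $n2^{-2^r}$. Choose $r=\log_2\log_2(n/\xi)+O(1)$ and $k=\lceil m/11\rceil+r$. ∎

The error exponent of this channel is therefore infinite at all rates below its quantum capacity. A classical channel without zero-error capacity has a finite exponent at every rate [6].

For non-unitary qubit noise, storage for $n$ steps requires $\Omega(\log n)$ sites [4]. The corollary shows that this lower bound does not extend to larger sites, even when all exact codes are excluded.

## VI. Conclusions

For local quantum noise, knowing that every computation eventually becomes private gives no bound on the depth at which this happens. The exponential bounds for classical and qubit noise follow from rank-one elements in the operator system. In higher dimension, strict contraction can instead hold for an arithmetic reason, and the gap can then close arbitrarily fast.

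Our examples are specially designed and fragile. Any admixture of depolarizing noise makes the operator system full and restores an exponential bound by Proposition III.3. The computational layers are unrestricted, as in [3], [4], and we make no claim about their efficiency.

Three questions remain open:

1. For algebraic entries, the worst finite privacy depth lies between doubly and triply exponential. What is its true order?
2. What is the smallest input dimension in which a finite super-exponential depth occurs?
3. Theorems IV.5 and V.1 use different channels. Can a channel with $\epsilon_k<\infty$ for all $k$ have a super-exponential privacy depth?

## Appendix: Approximate error correction

We used the following standard decoupling argument; compare [22].

**Lemma A.1.** Let $|\phi_0\rangle,|\phi_1\rangle$ be orthonormal inputs of a channel $\mathcal M$, and let $\omega_{ii'}=\mathcal M^c(|\phi_i\rangle\langle\phi_{i'}|)$. If $\omega_{00}=\omega_{11}$ and $\|\omega_{10}\|_1\le\xi$, then $\mathcal M$ transmits one qubit with error $2\sqrt\xi$.

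*Proof.* We may assume $\xi\le1$. Encode half of a maximally entangled state $\Phi$. The reference and the environment are then in the state $\frac12\sum_{i,i'}e_{ii'}\otimes\omega_{ii'}$. Its trace distance from $\frac{\mathbb 1}2\otimes\omega_{00}$ is at most $\xi/2$, so the fidelity between them is at least $(1-\xi/2)^2\ge1-\xi$.

By Uhlmann's theorem, some decoder recovers $\Phi$ with fidelity at least $1-\xi$, and hence within trace distance $\sqrt\xi$. Every pure two-qubit state has the form $(G\otimes\mathbb 1)|\Phi\rangle$ with $\|G\|^2\le2$. The worst-case error is therefore at most $2\sqrt\xi$. ∎
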